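# Rounding is Enough: the Exact Condition Number Threshold for Finding Sparse Zeros of Restricted Monotone Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find a $k$-sparse zero of a non-linear operator that is known only through evaluations and need not be a gradient. On supports of size $s\ge 2k$, we assume that the operator is strongly monotone and one-sided Lipschitz, with ratio $\kappa$ between the two constants. We show that the problem has a threshold at $\kappa=s/k$. First, if $\kappa<s/k$ and the operator grows at most linearly away from its zero, a randomized thresholding algorithm converges linearly in mean square. It works in any real separable Hilbert space, tolerates perturbations, and evaluates the operator only at $(s-k)$-sparse vectors. Second, if $\kappa>s/k$, every randomized algorithm needs exponentially many evaluations in $k$ on some globally Lipschitz operator, even when dense evaluations are allowed. For $s\ge(1+\sqrt2)k$, the same threshold holds in $\mathbb R^n$ when $\kappa$ is defined with the restricted Lipschitz constant.

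## 1. Introduction

A basic question in feature selection is how many features an algorithm must handle in order to find the $k$ relevant ones. For the minimization of a convex function, the answer depends on the restricted condition number $\kappa$. Iterative hard thresholding succeeds with $O(\kappa^2k)$ features (Jain et al., 2014), and Orthogonal Matching Pursuit (OMP) with $O(\kappa k)$ up to a logarithm (Zhang, 2011). The bound $O(\kappa k)$ was obtained by Xiao & Zhang (2013) for least squares recovery, and by Axiotis & Sviridenko (2021) for general convex functions. For least squares, the exact limit of $\ell_1$ methods is known (Cai & Zhang, 2014; Zhang, 2026).

Dupé (2015) proposed to drop the objective function and to look for a sparse zero of a Hilbert operator. He showed that OMP selects only correct features when the operator is close to a diagonal one. Other greedy methods have been analysed under conditions of the same nature (Lee et al., 2013; Dupé & Anthoine, 2018; Chen & Maleki, 2026). These conditions leave out ill-conditioned operators and operators with a large skew part. The $O(\kappa k)$ analyses above do not apply to such operators either, because they follow the decrease of an objective function.

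**Main results** Let $\kappa$ be the condition number of the operator on supports of size $s\ge2k$ (Definition 1). We obtain the following.

- If $\kappa<s/k$ and the operator grows at most linearly, its $k$-sparse zero can be found at a linear rate, stably, from $(s-k)$-sparse evaluations (Theorems 5 and 6). The algorithm must know the constants. The skew part affects the rate but not the required sparsity.
- If $\kappa>s/k$, every algorithm needs $(n/k)^{\Omega(k)}$ evaluations in the worst case in $\mathbb R^n$, once $n/k$ is large enough (Theorem 7). For $s\ge(1+\sqrt2)k$, this remains true when $\kappa$ is defined with the restricted Lipschitz constant.
- With that second definition and $\kappa<s/k$, $O(\log n)$ evaluations per digit of accuracy suffice (Theorem 10).

The implied constants depend only on $\kappa$ and $s/k$. We do not treat the case $\kappa=s/k$. To our knowledge, neither a guarantee with $s=O(\kappa k)$ nor a matching lower bound was known for this class of operators.

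**Motivations** Saddle point problems, equilibria of games and many estimating equations lead to monotone operators that are not gradients. For them, $\ell_1$ penalization and hard thresholding can require a number of features that is quadratic in the Lipschitz condition number (Proposition 12). Our results show that this loss can be avoided, and determine exactly by how much.

**Outline of the paper** Section 2 states the problem and the algorithm. Section 3 analyses the non-noisy and noisy cases and proves the lower bound. Section 4 extends the method to high dimension and to structured sparsity. Section 5 discusses the hypotheses and the closest earlier works.

**Notations** $\mathcal H$ is a real separable Hilbert space with orthonormal basis $(\varphi_i)$, and $x_i=\langle x,\varphi_i\rangle$. We write $x_{|S}$ for the restriction of $x$ to a set of indices $S$, and $\Sigma_k$ for the set of vectors with at most $k$ non-zero coordinates. We set $\|x\|_{(k)}=\sup_{|S|\le k}\|x_{|S}\|$. In $\mathbb R^n$, $\mathbf 1_S$ is the indicator vector of $S$ and $\mathbf 1$ is the all-ones vector. Throughout, $m\ge k\ge1$ are integers and
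$$s=m+k,\qquad a=m/k,\qquad t=s/k=a+1 .$$

## 2. Thresholding with randomized rounding

Let $\mathbf T:\mathcal H\to\mathcal H$ have a zero $\hat x\in\Sigma_k$. We want to
$$\text{find }x\in\Sigma_k\ \text{ such that }\ \mathbf T(x)=0. \tag{P}$$

Our iterate $y$ has finite support but may have more than $m$ non-zero coordinates. It comes with *weights*, that is, numbers $p_i\in(0,1]$ indexed by $\operatorname{supp}(y)$ with $\sum_ip_i\le k$. Its lack of sparsity is measured by
$$V(y,p)=\sum_{i\in\operatorname{supp}(y)}y_i^2\Big(\frac1{p_i}-1\Big).$$
The algorithm alternates two operations.

**Thresholding** Let $w\in\mathcal H$ and $0<\theta<1$. If $w\in\Sigma_k$, take $y=w$ with all weights equal to $1$. Otherwise set
$$p_i=\min\Big\{1,\Big(\frac{|w_i|/\tau-\theta}{1-\theta}\Big)_+\Big\},\qquad y_i=\operatorname{sign}(w_i)\,p_i\max\{|w_i|,\tau\},$$
where $\tau>0$ is chosen so that $\sum_ip_i=k$. We write $(y,p)=\mathrm{Thresh}_\theta(w)$.

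This is firm thresholding (Gao & Bruce, 1997) with an adaptive level. It is the proximal step associated with the convex relaxations of Argyriou et al. (2012) and Larsson & Olsson (2016).

**Rounding** Let $J=\operatorname{supp}(y)$. If $|J|\le m$, take $X=y$. Otherwise choose $\nu\ge a$ such that the numbers $q_i=\min\{1,\nu p_i\}$, $i\in J$, sum to $m$. For $S\subseteq J$ with $|S|=m$, put
$$W(S)=\prod_{i\in S}q_i\prod_{l\in J\setminus S}(1-q_l),\qquad D(S)=\sum_{i\in S}(1-q_i)=\sum_{l\in J\setminus S}q_l .$$
Draw $S$ with probability proportional to $D(S)W(S)$, which is the sampling design of Sampford (1967). Then take
$$X=x_S:=\sum_{i\in S}\frac{y_i}{q_i}\,\varphi_i .$$
We write $X\sim\mathrm{Round}(y,p)$. In both cases $X\in\Sigma_m$.

**Algorithm 1** Thresholding with randomized rounding

1. **Input:** $\mathbf T$, $k$, $m$, a step $\eta$, a parameter $\theta$, a number of iterations $N$.
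2. **Initialization:** $y^0\leftarrow0$, with no weights.
3. **For** $j=0$ to $N-1$:
   - draw $X^j\sim\mathrm{Round}(y^j,p^j)$;
   - $(y^{j+1},p^{j+1})\leftarrow\mathrm{Thresh}_\theta\big(y^j-\eta\,\mathbf T(X^j)\big)$.
4. **Output:** a point $x^N\in\Sigma_k$ closest to $y^N$.

**Well-definedness of Algorithm 1** Since $w\in\mathcal H$, the sum $\sum_ip_i$ is locally a finite sum, and hence continuous in $\tau>0$. If $w\notin\Sigma_k$, it exceeds $k$ for small $\tau$ and vanishes for large $\tau$. So $\tau$ exists and $y$ has finite support.

If $|J|>m$, then $\sum_iq_i$ is at most $m$ for $\nu=a$ and equals $|J|$ for large $\nu$. So $\nu$ exists. Fewer than $m$ of the $q_i$ equal $1$, and every $S$ containing these indices has $D(S)W(S)>0$.

Finally, $\sum_SD(S)W(S)$ is the coefficient of $z^mz'$ in $\prod_{i\in J}\big(1-q_i+q_iz(1+(1-q_i)z')\big)$. Dynamic programming on this product draws $S$, one index at a time, in $O(m|J|)$ operations.

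## 3. Consistency results

### 3.1. Restricted monotonicity property

**Definition 1** (Restricted Monotonicity Property). *The operator $\mathbf T$ has the RMP of order $s$ with constants $0<\mu\le L$ if, for every $S$ with $|S|\le s$ and all $x,x'$ supported in $S$,*
$$\mu\|x-x'\|^2\le\langle\mathbf T(x)-\mathbf T(x'),x-x'\rangle\le L\|x-x'\|^2 .$$
*It has the Lipschitz RMP if moreover $\|(\mathbf T(x)-\mathbf T(x'))_{|S}\|\le L\|x-x'\|$. In both cases $\kappa=L/\mu$.*

Under the RMP, $\hat x$ is the only zero in $\Sigma_m$, so it is the sparsest zero of $\mathbf T$. Our convergence proof uses only two consequences of the RMP:

- **(H1)** $\langle\mathbf T(x),x-\hat x\rangle\ge\mu\|x-\hat x\|^2$ for all $x\in\Sigma_m$.
- **(H2)** $\langle\mathbf T(x)-\mathbf T(x'),x-x'\rangle\le L\|x-x'\|^2$ for all $x,x'\in\Sigma_m$ that differ in at most two coordinates.

Here $0<\mu\le L$ as before. The step size also requires a growth bound, with an arbitrary constant $\Lambda\ge L$:

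- **(H3)** $\|\mathbf T(x)\|\le\Lambda\|x-\hat x\|$ for all $x\in\Sigma_m$.

We put
$$\gamma=L/t,\qquad\Delta=\mu-\gamma=\mu\,(1-\kappa k/s).$$
Thus $\Delta>0$ exactly when $\kappa<s/k$. Note also that $L-\mu=a\gamma-\Delta$, so $\Delta\le a\gamma$.

The first lemma shows that thresholding controls both the error and $V$.

**Lemma 2.** *Let $(y,p)=\mathrm{Thresh}_\theta(w)$ and $V=V(y,p)$. For every $z\in\Sigma_k$,*
$$(1-\theta)\|y-z\|^2+\theta V\le\|w-z\|^2-\|w-y\|^2 .$$

*Proof.* The case $w\in\Sigma_k$ is immediate. Otherwise define $u$ by $w=\theta u+(1-\theta)y$. There are three kinds of coordinates:

- if $p_i=1$, then $u_i=w_i$ and $|u_i|\ge\tau$;
- if $0<p_i<1$, then $u_i=\tau\operatorname{sign}(w_i)$;
- if $p_i=0$, then $|u_i|=|w_i|/\theta\le\tau$.

In all cases $y_i=p_iu_i$, so $\sum_ip_iu_i^2=\langle u,y\rangle=V+\|y\|^2$. Since $\sum_ip_i=k$,
$$2\langle u,z\rangle-\|z\|^2\le\sum_{i\in\operatorname{supp}(z)}u_i^2\le k\tau^2+\sum_i(u_i^2-\tau^2)_+=\sum_ip_iu_i^2=2\langle u,y\rangle-V-\|y\|^2 .$$
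Rearranging gives
$$V\le\|y-z\|^2+2\langle u-y,y-z\rangle. \tag{1}$$
Multiply by $\theta$ and use $\theta(u-y)=w-y$. The claim follows from the identity
$$2\langle w-y,y-z\rangle=\|w-z\|^2-\|w-y\|^2-\|y-z\|^2 .\qquad\square$$

The next lemma bounds the correlation between the rounding error and the value of the operator. Only $L$ enters this bound, which is why the skew part does not affect the sparsity.

**Lemma 3.** *Let $X\sim\mathrm{Round}(y,p)$ and $v=\mathbb E\|X-y\|^2$. Then $\mathbb EX=y$ and $v\le V(y,p)/a$. Under (H2),*
$$\mathbb E\langle\mathbf T(X),X-y\rangle\le Lv .$$

*Proof.* We may assume $|J|>m$. Let $C=\sum_SD(S)W(S)$. If $S'=(S\setminus\{i\})\cup\{l\}$ with $i\in S$ and $l\in J\setminus S$, put
$$c(S,S')=W(S)(1-q_i)q_l/C,$$
and put $c(S,S')=0$ for all other pairs. The indices $i$ and $l$ contribute the factor $q_i(1-q_i)q_l(1-q_l)$ to both $c(S,S')$ and $c(S',S)$. The other factors agree, so $c$ is symmetric.

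Write $b_i=(y_i/q_i)\varphi_i$. The two expressions of $D(S)$ give
$$\sum_{i\in S}\sum_{l\in J\setminus S}(1-q_i)q_l\,(b_i-b_l)=D(S)\Big(\sum_{i\in S}b_i-\sum_{i\in J}q_ib_i\Big)=D(S)(x_S-y).$$
Multiplying by $W(S)/C$, we obtain
$$\mathbb P(S)\,(x_S-y)=\sum_{S'}c(S,S')\,(x_S-x_{S'}). \tag{2}$$
Summing (2) over $S$ and using symmetry gives $\mathbb EX=y$. Hence $\mathbb P(i\in S)=q_i$ and $v=\sum_iy_i^2(1/q_i-1)$. If $q_i<1$, then $q_i\ge ap_i$, so $1/q_i-1\le(1/p_i-1)/a$ because $a\ge1$. This proves the bound on $v$.

For any map $\mathbf F$, (2) and symmetry give
$$\mathbb E\langle\mathbf F(X),X-y\rangle=\frac12\sum_{S,S'}c(S,S')\,\langle\mathbf F(x_S)-\mathbf F(x_{S'}),x_S-x_{S'}\rangle .$$
Take $\mathbf F(x)=\mathbf T(x)-Lx$. Every term on the right is non-positive by (H2), and $\mathbb E\langle X,X-y\rangle=v$. $\square$

This gives an averaged monotonicity inequality at $y$, although we assume nothing about $\mathbf T(y)$ when $y\notin\Sigma_m$.

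**Lemma 4.** *Assume (H1) and (H2). Let $X\sim\mathrm{Round}(y,p)$, $V=V(y,p)$, $d=\|y-\hat x\|$ and $r=(d^2+V/a)^{1/2}$. Then $\mathbb E\|X-\hat x\|^2\le r^2$ and*
$$\mathbb E\langle\mathbf T(X),y-\hat x\rangle\ge\Delta r^2+\gamma(d^2-V). \tag{3}$$
*Moreover, $|\langle e,y-\hat x\rangle|\le\|e\|_{(s)}\,r$ for every $e\in\mathcal H$.*

*Proof.* By Lemma 3, $\mathbb E\|X-\hat x\|^2=d^2+v\le r^2$. Write $y-\hat x=(X-\hat x)-(X-y)$. By (H1) and Lemma 3,
$$\mathbb E\langle\mathbf T(X),y-\hat x\rangle\ge\mu(d^2+v)-Lv\ge\mu d^2-(L-\mu)V/a .$$
This is (3), since $\mu=\Delta+\gamma$ and $L-\mu=a\gamma-\Delta$. For the last claim, note that $\langle e,y-\hat x\rangle=\mathbb E\langle e,X-\hat x\rangle$ and that $X-\hat x\in\Sigma_s$. $\square$

### 3.2. Non-noisy case

**Theorem 5.** *Assume (H1), (H2), (H3) and $\kappa<s/k$. With $\eta=\Delta/(2\Lambda^2)$ and $\theta=2\eta\gamma$, Algorithm 1 satisfies*
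$$\mathbb E\|x^N-\hat x\|^2\le8\Big(1-\frac{\Delta^2}{2\Lambda^2}\Big)^N\|\hat x\|^2 .$$

*Proof.* Let $d_j,V_j,r_j$ be the quantities of Lemma 4 at iteration $j$, and put
$$\Phi_j=(1-\theta)d_j^2+\theta V_j .$$
We have $\theta=\Delta\gamma/\Lambda^2\le1/4$, because $\Delta+\gamma=\mu\le\Lambda$. We also have $\theta a\le1$, because $\Delta\le\Lambda$ and $a\gamma\le\Lambda$. Hence $\frac34d_j^2\le\Phi_j\le r_j^2$.

Let $w^j=y^j-\eta\mathbf T(X^j)$, and let $\mathbb E_j$ denote expectation over $X^j$ given the past. Lemma 4 and (H3) yield
$$\mathbb E_j\|w^j-\hat x\|^2\le d_j^2-2\eta\Delta r_j^2-\theta(d_j^2-V_j)+\eta^2\Lambda^2r_j^2=\Phi_j-\tfrac32\eta\Delta r_j^2. \tag{4}$$
By Lemma 2, $\Phi_{j+1}\le\|w^j-\hat x\|^2$. So $\mathbb E\Phi_{j+1}\le(1-\eta\Delta)\,\mathbb E\Phi_j$, and $\Phi_0\le\|\hat x\|^2$. Finally, $\|x^N-\hat x\|\le2d_N$, since $x^N$ is at least as close to $y^N$ as $\hat x$ is. $\square$

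### 3.3. Noisy case

As in (Dupé, 2015), suppose that we can only evaluate $\mathbf U(x)=\mathbf T(x)+e(x)$. No regularity is required of the map $e:\mathcal H\to\mathcal H$.

**Theorem 6.** *Let $\mathbf T$, $\eta$ and $\theta$ be as in Theorem 5, and assume $\|e(x)\|_{(s)}\le\zeta$ for all $x\in\Sigma_m$. Then Algorithm 1, run with $\mathbf U$, satisfies*
$$\mathbb E\|x^N-\hat x\|^2\le E_N:=8\Big(1-\frac{\Delta^2}{2\Lambda^2}\Big)^N\|\hat x\|^2+\frac{16\,\zeta^2}{\Delta^2}.$$
*If $\hat x$ has exactly $k$ non-zero coordinates, all of magnitude at least $\xi$, then $\operatorname{supp}(x^N)=\operatorname{supp}(\hat x)$ with probability at least $1-E_N/\xi^2$.*

*Proof.* Keep the notation $w^j=y^j-\eta\mathbf T(X^j)$. The algorithm now thresholds $w^j-\eta e(X^j)$. The right-hand side in Lemma 2 is affine in $w$, so
$$\Phi_{j+1}\le\|w^j-\hat x\|^2-2\eta\langle e(X^j),y^{j+1}-\hat x\rangle .$$
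The last claim of Lemma 4, applied at $y^{j+1}$, bounds the second term by
$$2\eta\zeta r_{j+1}\le\tfrac12\eta\Delta r_{j+1}^2+2\eta\zeta^2/\Delta .$$
Put $\Psi_j=\Phi_j-\frac12\eta\Delta r_j^2$, so that $\Psi_j\le r_j^2$. By (4),
$$\mathbb E_j\Psi_{j+1}\le\Psi_j-\eta\Delta r_j^2+\frac{2\eta\zeta^2}{\Delta}\le(1-\eta\Delta)\Psi_j+\frac{2\eta\zeta^2}{\Delta}.$$
Hence $\mathbb E\Psi_N\le(1-\eta\Delta)^N\|\hat x\|^2+2\zeta^2/\Delta^2$.

In $\Psi_N$, the coefficient of $d_N^2$ is $1-\theta-\eta\Delta/2\ge1/2$. The coefficient of $V_N$ is $\eta(2\gamma-\Delta/(2a))\ge0$. Therefore $\|x^N-\hat x\|^2\le4d_N^2\le8\Psi_N$, which proves the first claim.

A vector of $\Sigma_k$ at distance less than $\xi$ from $\hat x$ has the same support as $\hat x$. Markov's inequality gives the second claim. $\square$

If $\|e(x)\|_\infty\le\rho$, one may take $\zeta=\rho\sqrt s$. An approximate zero is handled by applying the theorem to $\mathbf T-\mathbf T(\hat x)$ and adding $\mathbf T(\hat x)$ to $e$.

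### 3.4. Beyond the threshold

We now show that the condition $\kappa<s/k$ cannot be improved, even under much stronger hypotheses than (H1), (H2) and (H3). The algorithm may be adaptive and randomized, may evaluate the operator anywhere, and may use unlimited computation.

**Theorem 7.** *Let $t=s/k\ge2$ and $\kappa>t$. Put*
$$\delta=\min\Big\{\frac12,\frac{\kappa-t}{\kappa+1}\Big\},\qquad\sigma=\frac\delta{4t},$$
*and let $n\ge44k/\sigma^4$. There are operators $\mathbf T_O$ on $\mathbb R^n$, indexed by the sets $O$ of $k$ indices, with $\mathbf T_O(\mathbf 1_O)=0$ and the following properties.*

*(C1) Each $\mathbf T_O$ has the RMP of order $s$ with $L/\mu\le\kappa$, and is globally $(8n/k)$-Lipschitz. If $t\ge1+\sqrt2$, it has the Lipschitz RMP with the same $\mu$ and $L$.*

*(C2) For uniformly random $O$, an algorithm that makes at most $Q$ evaluations returns a point $x$ with $\|x-\mathbf 1_O\|\le\frac12\|\mathbf 1_O\|$ with probability at most*
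$$(Q+1)\Big(\frac{44k}{\sigma^4n}\Big)^{\sigma^2k/4}.$$

For $n=\lceil88k/\sigma^4\rceil$, the global Lipschitz constant is bounded in terms of $t$ and $\kappa$, and $2^{\Omega(k)}$ evaluations are needed. Below the threshold, such a Lipschitz bound gives a number of evaluations independent of $k$, by Theorem 5.

The operators are obtained by modifying one affine map inside a cone around the hidden zero. Define
$$\mathbf T_0(x)=tx-\frac as\langle\mathbf 1,x\rangle\mathbf 1-\Big(1+\frac1t\Big)\mathbf 1,\qquad\chi_O(x)=\frac{\big(\langle\mathbf 1_O,x\rangle-\sigma\sqrt k\,\|x\|\big)_+}{(1-\sigma)k},$$
$$\mathbf T_O(x)=\mathbf T_0(x)-\chi_O(x)\,(t\mathbf 1_O-2\cdot\mathbf 1).$$
Since $\mathbf T_0(\mathbf 1_O)=t\mathbf 1_O-2\cdot\mathbf 1$ and $\chi_O(\mathbf 1_O)=1$, we have $\mathbf T_O(\mathbf 1_O)=0$.

The proof needs two lemmas. The first describes the linear pieces of $\mathbf T_O$ on a support of size $s$.

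**Lemma 8.** *Let $v,b$ be vectors with $\|v\|=1$, $\langle v,b\rangle=\alpha$ and $\|b\|^2=t\alpha$, where $0\le\alpha\le1$. Let $G$ be a convex combination of*
$$G_0=a\,vv^\top\quad\text{and}\quad G_1=a\,vv^\top-2vb^\top+bb^\top .$$
*Then $0\le\langle Gh,h\rangle\le a\|h\|^2$ for all $h$. If $a\ge\sqrt2$, then also $\|th-Gh\|\le t\|h\|$.*

*Proof.* The claims hold for $G_0$ and are preserved by convex combinations, so take $G=G_1$. With $A=\langle v,h\rangle$ and $B=\langle b,h\rangle$,
$$\langle Gh,h\rangle=(a-1)A^2+(B-A)^2\ge0 .$$
The largest eigenvalue of this quadratic form equals that of the Gram matrix $\Gamma$ of $\sqrt{a-1}\,v$ and $b-v$. We have
$$aI-\Gamma=\begin{pmatrix}1&\sqrt{a-1}\,(1-\alpha)\\ \sqrt{a-1}\,(1-\alpha)&(a-1)(1-\alpha)\end{pmatrix},$$
whose determinant is $(a-1)\alpha(1-\alpha)\ge0$. This proves the upper bound.

Next, $Gh=(aA-2B)v+Bb$. Expanding gives
$$t^2\|h\|^2-\|th-Gh\|^2=2t\langle Gh,h\rangle-\|Gh\|^2=(1-\alpha)Q_0+\alpha Q_1,$$
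where
$$Q_0=a(a+2)A^2-4AB+2(a-1)B^2,\qquad Q_1=a(a+2)A^2-2(a+2)AB+(a+1)B^2 .$$
These forms have positive leading coefficients and determinants $2(a+1)(a^2-2)$ and $(a+2)(a^2-2)$. Both are therefore non-negative for $a\ge\sqrt2$. $\square$

The second lemma shows that a given evaluation rarely detects the modification.

**Lemma 9.** *For fixed $x\in\mathbb R^n$ and uniformly random $O$,*
$$\mathbb P\big(\chi_O(x)>0\big)\le\Big(\frac{44k}{\sigma^4n}\Big)^{\sigma^2k/4}.$$

*Proof.* By homogeneity we may assume $\|x\|=1$. The set $J=\{i:|x_i|>\sigma/(2\sqrt k)\}$ has at most $4k/\sigma^2$ elements, and
$$\langle\mathbf 1_O,x\rangle\le\sigma\sqrt k/2+|O\cap J|^{1/2}.$$
So $\chi_O(x)>0$ implies $|O\cap J|\ge\ell:=\lceil\sigma^2k/4\rceil$. This event has probability at most
$$\binom{|J|}{\ell}\Big(\frac kn\Big)^\ell\le\Big(\frac{\mathrm e|J|k}{\ell n}\Big)^\ell\le\Big(\frac{16\,\mathrm e\,k}{\sigma^4n}\Big)^\ell .$$
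We conclude using $16\,\mathrm e<44$ and $44k\le\sigma^4n$. $\square$

*Proof of Theorem 7.* Note that $\sigma\le1/16$ and $n\ge s$.

**(C1).** Let $h=x-x'$ be supported in $S$. After enlarging $S$, we may assume $|S|=s$. The positive part has slopes in $[0,1]$, so for some $\lambda\in[0,1]$,
$$\chi_O(x)-\chi_O(x')=\lambda\,\frac{\langle\mathbf 1_O,h\rangle-\sigma\sqrt k\,(\|x\|-\|x'\|)}{(1-\sigma)k}.$$
This differs from $\lambda\langle\mathbf 1_O,h\rangle/k$ by at most $2\sigma\|h\|/((1-\sigma)\sqrt k)$. Moreover,
$$\|(t\mathbf 1_O-2\cdot\mathbf 1)_{|S}\|^2\le k(t-2)^2+4s=k(t^2+4)\le2kt^2 .$$
Put $v=\mathbf 1_S/\sqrt s$ and $b=\sqrt s\,\mathbf 1_{O\cap S}/k$. These vectors satisfy the hypotheses of Lemma 8 with $\alpha=|O\cap S|/k$. With $G=(1-\lambda)G_0+\lambda G_1$, we obtain
$$(\mathbf T_O(x)-\mathbf T_O(x'))_{|S}=th-Gh+E,\qquad\|E\|\le\frac{2\sqrt2\,\sigma t}{1-\sigma}\|h\|\le\delta\|h\| .$$
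By Lemma 8, the RMP holds with $\mu=t-a-\delta=1-\delta$ and $L=t+\delta$. The Lipschitz RMP holds with the same constants if $a\ge\sqrt2$. The choice of $\delta$ gives $L/\mu\le\kappa$.

The function $\chi_O$ is $(2/\sqrt k)$-Lipschitz. So the global Lipschitz constant of $\mathbf T_O$ is at most
$$t+\frac nk+\frac2{\sqrt k}\big(t\sqrt k+2\sqrt n\big)\le\frac{8n}k .$$

**(C2).** We use the usual indistinguishability argument (Nemirovski & Yudin, 1983). Fix the random choices of the algorithm and run it on $\mathbf T_0$. Its evaluation points and its output form a set of at most $Q+1$ points that do not depend on $O$.

If $\chi_O$ vanishes on this set, the run on $\mathbf T_O$ is identical. Its output $x$ is then wrong. Indeed, $\|x-\mathbf 1_O\|\le\sqrt k/2$ would give $\langle\mathbf 1_O,x\rangle\ge k/2$ and $\|x\|\le3\sqrt k/2$, and hence $\chi_O(x)>0$. Lemma 9 and a union bound give the claim for the fixed choices, and we average over them. $\square$

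## 4. Extensions

### 4.1. Logarithmic dependence on the dimension

In $\mathbb R^n$, the constant in (H3) may grow with $n$ while the restricted constants stay bounded. We therefore replace (H3) by a weaker condition, again with $\Lambda\ge L$:

- **(H3′)** $\|\mathbf T(x)\|_{(k)}\le\Lambda\|x-\hat x\|$ for all $x\in\Sigma_m$.

The Lipschitz RMP implies (H3′) with $\Lambda=\sqrt2L$. To see this, let $|R|\le k$ and let $x'$ be the restriction of $x$ to $\operatorname{supp}(\hat x)$. The sets $R\cup\operatorname{supp}(x)$ and $R\cup\operatorname{supp}(\hat x)$ have at most $s$ elements, so
$$\|\mathbf T(x)_{|R}\|\le L\|x-x'\|+L\|x'-\hat x\|\le\sqrt2L\|x-\hat x\| .$$

**Theorem 10.** *Let $\mathcal H=\mathbb R^n$ with $n\ge3$. Assume (H1), (H2), (H3′) and $\kappa<s/k$. For $0<\varepsilon\le1/2$, a randomized algorithm that knows the constants returns $x\in\Sigma_k$ with $\mathbb E\|x-\hat x\|^2\le\varepsilon\|\hat x\|^2$ after*
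$$O\big((\Lambda/\Delta)^2\log n\,\log(1/\varepsilon)\big)$$
*evaluations, all in $\Sigma_m$. Under the Lipschitz RMP, one may take $\Lambda/\Delta=\sqrt2\,\kappa/(1-\kappa k/s)$.*

*Proof.* We combine Lemma 4 with composite mirror descent (Duchi et al., 2010) and restarts (as in Agarwal et al., 2012). It suffices to turn any $c\in\Sigma_k$, with $R=\|c-\hat x\|$, into a point $c^+\in\Sigma_k$ with $\mathbb E\|c^+-\hat x\|^2\le R^2/2$. We then repeat this procedure, starting from $c=0$.

*Penalty.* Let $V(y)$ be the minimum of $V(y,p)$ over all weights. The function $V(y)+\|y\|^2=\min_p\sum_iy_i^2/p_i$ is convex, as a partial minimum of a jointly convex function. Hence
$$C(y)=V(y)+\|y-c\|^2$$
is convex and non-negative. Since $V$ vanishes on $\Sigma_k$, we have $C(c)=0$ and $C(\hat x)=R^2$.

*Geometry.* Put $\beta=1+1/\ln n$ and
$$\psi(h)=\frac12\|h\|^2+\frac{\mathrm e^2\ln n}{2k}\|h\|_\beta^2 .$$
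Let $\mathcal B$ be the Bregman divergence of $\psi(\cdot-c)$. For $1<\beta\le2$, the function $\frac12\|\cdot\|_\beta^2$ is $(\beta-1)$-strongly convex with respect to $\|\cdot\|_\beta$ (Ball et al., 1994). Since $\|h\|_\beta\le\|h\|_1\le\mathrm e\|h\|_\beta$ and $\hat x-c\in\Sigma_{2k}$,
$$\mathcal B(y+h,y)\ge\frac12\Big(\|h\|^2+\frac{\|h\|_1^2}k\Big),\qquad\mathcal B(\hat x,c)=\psi(\hat x-c)\le8R^2\ln n .$$
Separating the $k$ largest coordinates of a vector $g$ gives $|\langle g,h\rangle|\le\|g\|_{(k)}(\|h\|+\|h\|_1/\sqrt k)$. Therefore
$$\eta|\langle g,h\rangle|-\mathcal B(y+h,y)\le\eta^2\|g\|_{(k)}^2. \tag{5}$$

*Iteration.* Take $\eta=\Delta/(120\Lambda^2)$, $N=\lceil90\ln n/(\eta\Delta)\rceil$ and $y^0=c$. For $j<N$, let $X^j$ be the rounding of $y^j$ with minimizing weights, and set
$$g^j=\mathbf T(X^j)-2\gamma(y^j-c),\qquad y^{j+1}=\arg\min_y\ \big\{\eta\langle g^j,y\rangle+\eta\gamma C(y)+\mathcal B(y,y^j)\big\}.$$
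The optimality condition and the convexity of $C$ give
$$\eta\langle g^j,y^{j+1}-\hat x\rangle+\eta\gamma\big(C(y^{j+1})-R^2\big)\le\mathcal B(\hat x,y^j)-\mathcal B(\hat x,y^{j+1})-\mathcal B(y^{j+1},y^j).$$
Sum over $j$, and use (5) and $C(y^0)=0\le C(y^N)$:
$$\sum_{j<N}\Big[\langle g^j,y^j-\hat x\rangle+\gamma\big(C(y^j)-R^2\big)\Big]\le\frac{8R^2\ln n}\eta+\eta\sum_{j<N}\|g^j\|_{(k)}^2 .$$
The bracket equals $\langle\mathbf T(X^j),y^j-\hat x\rangle+\gamma(V_j-d_j^2)$. By (3), its conditional expectation is at least $\Delta r_j^2$.

Since $2\gamma\le\Lambda$, we have $\|g^j\|_{(k)}\le\Lambda(\|X^j-\hat x\|+d_j+R)$. Thus $\mathbb E_j\|g^j\|_{(k)}^2\le3\Lambda^2(2r_j^2+R^2)$. Taking expectations and dividing by $N\Delta$, we get
$$\frac{19}{20}\cdot\frac1N\sum_{j<N}\mathbb E\,r_j^2\le\Big(\frac8{90}+\frac1{40}\Big)R^2 .$$
So the average $\bar y$ of $y^0,\dots,y^{N-1}$ satisfies $\mathbb E\|\bar y-\hat x\|^2\le R^2/8$. Take for $c^+$ a point of $\Sigma_k$ closest to $\bar y$. $\square$

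For the Lipschitz RMP with $s\ge(1+\sqrt2)k$ and large $n/k$, Theorems 7 and 10 show that the cost of a fixed small relative error passes from $O(\log n)$ to $(n/k)^{\Omega(k)}$ as $\kappa$ crosses $s/k$.

### 4.2. Structured sparsity

When $a$ is an integer, the convergence result does not need a basis. Let $\mathcal H$ have finite dimension, and let $\Sigma$ be any closed set containing $0$ and $\hat x$. Let $\Sigma^{(a)}$ be the set of averages of $a$ elements of $\Sigma$.

**Theorem 11.** *Assume (H1) and (H3) on $\Sigma^{(a)}$. Assume the inequality of (H2) for any two such averages that differ in a single term. If $\kappa<a+1$, a version of Algorithm 1 that evaluates $\mathbf T$ only on $\Sigma^{(a)}$ returns $x^N\in\Sigma$ satisfying the bound of Theorem 5.*

*Proof.* We replace the two operations and check Lemmas 2 and 3.

*Thresholding.* The function $F(u)=\max_{z\in\Sigma}(2\langle u,z\rangle-\|z\|^2)$ is finite and convex. By Danskin's formula, its subdifferential is twice the convex hull of the points of $\Sigma$ closest to $u$. Let $u$ minimize the strongly convex function
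$$\theta\|u\|^2+(1-\theta)F(u)-2\langle u,w\rangle .$$
Then $w=\theta u+(1-\theta)y$, where $y=\mathbb EZ$ and $Z$ takes finitely many values, all of them points of $\Sigma$ closest to $u$. Put $V=\mathbb E\|Z-y\|^2$. For $z\in\Sigma$,
$$V+\|y-u\|^2=\mathbb E\|Z-u\|^2\le\|z-u\|^2 .$$
This is (1), so Lemma 2 holds.

*Rounding.* Let $X$ be the average of independent copies $Z_1,\dots,Z_a$ of $Z$. Then $\mathbb EX=y$ and $v=V/a$. Let $X^{(l)}$ be obtained by redrawing $Z_l$. The pair $(X,X^{(l)})$ is exchangeable, so
$$\frac1a\,\mathbb E\langle\mathbf T(X),Z_l-y\rangle=\frac12\,\mathbb E\langle\mathbf T(X)-\mathbf T(X^{(l)}),X-X^{(l)}\rangle\le\frac{LV}{a^2}.$$
Summing over $l$ gives Lemma 3.

Start from $Z=0$ and output a point of $\Sigma$ closest to $y^N$. The proofs of (3) and of Theorem 5 then apply unchanged. $\square$

This covers matrices of rank at most $k$, group sparsity, and sparse combinations from a finite redundant dictionary. The theorem counts evaluations of $\mathbf T$. The cost of computing $u$ depends on $\Sigma$.

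## 5. Discussion

### 5.1. The restricted monotonicity property

The RMP is unchanged when a skew linear map is added to $\mathbf T$. For example, the saddle function $f(u)+\langle u,Bv\rangle-g(v)$ gives
$$\mathbf T(u,v)=\big(\nabla f(u)+Bv,\ \nabla g(v)-B^*u\big).$$
Its constants $\mu$ and $L$ depend only on $f$ and $g$. The sparsity required by Theorem 5 is therefore the same for every bounded coupling $B$.

The restricted diagonal deviation property of Dupé (2015) serves a different purpose. It concerns a single support, possibly infinite, and with a constant below $1/2$ it prevents OMP from ever selecting a wrong index. Our algorithm may use wrong indices along the way. In exchange, it accepts any condition number, provided that $s>\kappa k$.

### 5.2. Penalization and hard thresholding

The following example shows the quadratic loss mentioned in the introduction. Let $n\ge2k$, let $O$ be a set of $k$ indices, and let $O^c$ be its complement. Put
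$$\mathbf T(x)=(I+K)(x-\mathbf 1_O),\qquad K=\frac2k\big(\mathbf 1_O\mathbf 1_{O^c}^\top-\mathbf 1_{O^c}\mathbf 1_O^\top\big).$$
Since $K$ is skew, the RMP holds with $\mu=L=1$, and Algorithm 1 converges with $m=k$. The Lipschitz constant $\Lambda$ of $\mathbf T$ satisfies $n-k=(\Lambda^2-1)k/4$. The map $x\mapsto x-\eta\mathbf T(x)$ is a contraction exactly for $0<\eta<2/\Lambda^2$.

**Proposition 12.** *For this operator, the following hold.*

*(i) For $\lambda>0$, every non-zero solution of $0\in\mathbf T(x)+\lambda\,\partial\|x\|_1$ has at least $(\Lambda^2-1)k/4$ non-zero coordinates.*

*(ii) Hard thresholding with a step $0<\eta<2/\Lambda^2$ and a sparsity level $1\le m'\le(\Lambda^2-1)k/4$ has a fixed point whose support is disjoint from $O$.*

*Proof.* (i) The solution is unique by strong monotonicity. By symmetry, it is constant on $O$ and on $O^c$. For $\lambda\ge2$ it is $0$. Suppose that $\lambda<2$ and that the solution vanishes on $O^c$. Then it equals $(1-\lambda)_+$ on $O$, so $\mathbf T(x)$ equals $2\min\{\lambda,1\}>\lambda$ on $O^c$. This contradicts the inclusion.

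(ii) Take $A\subseteq O^c$ with $|A|=m'$, and $x=-2\cdot\mathbf 1_A$. Then $\mathbf T(x)$ equals $0$ on $A$, $2$ on $O^c\setminus A$, and $-(1+4m'/k)$ on $O$. All these values have magnitude at most $\Lambda^2$. So $x-\eta\mathbf T(x)$ equals $-2$ on $A$ and has magnitude less than $2$ elsewhere. $\square$

### 5.3. Links with the gradient and linear cases

Axiotis & Sviridenko (2021) use the same kind of condition number as (H1) and (H2), with smoothness measured on two coordinates. With $(12\kappa+6)k$ features, they match the best $k$-sparse value of a convex function up to any given accuracy. They do not assume that a sparse zero of the gradient exists, whereas we do. For their problem, Lin et al. (2026) show that polynomial-time algorithms cannot replace $\kappa$ by a smaller power of $\kappa$, under a version of the Small-Set Expansion Hypothesis. Theorem 7 is unconditional and gives the exact constant, but it concerns evaluations of non-linear operators and says nothing about least squares.

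For least squares and $t\ge4/3$, Cai & Zhang (2014) prove that $\ell_1$ minimization succeeds when $\kappa<(\sqrt t+\sqrt{t-1})^2$, which is about $4t$. Theorem 7 shows that this range is out of reach for general non-linear operators.

Replacing a vector by a random sparse one is Maurey's method (Pisier, 1981). It has been used for smooth convex functions by Shalev-Shwartz et al. (2010), and for linear fixed point iterations by Weare & Webber (2023). Oliveira (2013) used it to transfer lower bounds on a quadratic form from sparse to compressible vectors. For linear $\mathbf T$, that transfer already gives recovery by $\ell_1$ minimization at order $O(\kappa k)$. Lemma 3 is a non-linear counterpart that needs no objective function. It rests on reading Sampford's design as an exchangeable pair identity, (2), in the manner of Stein (1986).

## 6. Conclusion

For operators with the restricted monotonicity property of order $s\ge2k$ and linear growth, the threshold for finding a $k$-sparse zero is $\kappa=s/k$. Below it, thresholding with randomized rounding converges linearly and tolerates perturbations. Above it, exponentially many evaluations in $k$ are needed in the worst case. We leave open the case $\kappa=s/k$, the threshold for the Lipschitz RMP when $2k\le s<(1+\sqrt2)k$, and the best dependence of the number of evaluations on $\Lambda/\Delta$.

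## References

Agarwal, A., Negahban, S., and Wainwright, M. J. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. In *NIPS*, 2012.

Argyriou, A., Foygel, R., and Srebro, N. Sparse prediction with the $k$-support norm. In *NIPS*, 2012.

Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

Ball, K., Carlen, E. A., and Lieb, E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

Cai, T. T. and Zhang, A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1), 2014.

Chen, J. and Maleki, A. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.

Duchi, J., Shalev-Shwartz, S., Singer, Y., and Tewari, A. Composite objective mirror descent. In *COLT*, 2010.

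Dupé, F.-X. Greed is fine: on finding sparse zeros of Hilbert operators. 2015.

Dupé, F.-X. and Anthoine, S. Generalized greedy alternatives. *Applied and Computational Harmonic Analysis*, 2018.

Gao, H.-Y. and Bruce, A. G. WaveShrink with firm shrinkage. *Statistica Sinica*, 7, 1997.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

Larsson, V. and Olsson, C. Convex low rank approximation. *International Journal of Computer Vision*, 120, 2016.

Lee, K., Bresler, Y., and Junge, M. Oblique pursuits for compressed sensing. *IEEE Transactions on Information Theory*, 59(9), 2013.

Lin, H., Mirrokni, V., and Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Oliveira, R. I. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

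Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Sampford, M. R. On sampling without replacement with unequal probabilities of selection. *Biometrika*, 54, 1967.

Shalev-Shwartz, S., Srebro, N., and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

Stein, C. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

Weare, J. and Webber, R. J. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270, 2023.

Xiao, L. and Zhang, T. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 23(2), 2013.

Zhang, R. Y. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

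Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9), 2011.
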